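# A Short Proof of the Estimator Guarantee for Clustered Discriminant Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clustered discriminant regression (CDR) assigns variables greedily to clusters and fits a ridge regression in each. The main theorem of Shen, Xie and Kong bounds the distance between the resulting projection matrices and the optimal ones. Its proof rests on an integer programming reformulation and an inductive analysis of the greedy algorithm. This paper gives a short proof that needs neither. Two ridge fits are compared directly through their normal equations, and the constant in the theorem is estimated from one row of the data matrix. The argument applies to every clustering with the prescribed cluster sizes. For $K$ clusters, it also lowers the leading coefficient from $2K$ to $\sqrt{2K}$, which is best possible.**

***Note to Practitioners*—The bound on the projection matrices remains valid if greedy selection is replaced by any other rule that fills the clusters. It therefore measures the stability of ridge regression, and should not be used to choose between selection rules.**

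***Index Terms*—Discriminant regression, Ridge regression, Variable selection, Greedy algorithm, Stability.**

## NOMENCLATURE

| | |
|---|---|
| $\mathbf X,\mathbf Y$ | Data in $\mathbb R^{N\times P}$ and responses in $\mathbb R^{N\times L}$ |
| $\mathbf X_i,\mathbf X_G$ | Column $i$ of $\mathbf X$, and the columns indexed by $G\subseteq[P]$ |
| $g_j,\ s$ | Size limit $g_j\ge1$ of cluster $j\in[K]$, and $s=\sum_jg_j$ |
| $\lambda_j,\ \mu_j$ | Ridge coefficient $\lambda_j>0$, and $\mu_j=N\lambda_j$ |
| $\underline\lambda,\ \overline\lambda$ | $\min_j\lambda_j$ and $\max_j\lambda_j$ |
| $G_j,\ G_j^*$ | Selected and optimal clusters |
| $\sigma_{\min}(\cdot),\sigma_{\max}(\cdot)$ | Extreme eigenvalues |
| $\theta_g$ | $\max_{\lvert G\rvert=g}\sigma_{\max}(\mathbf X_G\mathbf X_G^\top)$, nondecreasing in $g$, with $\theta_0=0$ |
| $\underline\theta$ | $\min_{\lvert G\rvert\ge P-s}\sigma_{\min}(\mathbf X_G\mathbf X_G^\top)$ |
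| $\theta_{\max}$ | $\max_j\theta_{\lvert G_j\setminus G_j^*\rvert}$ |
| $\sigma_{\min}$ | $\min_j\sigma_{\min}(\mathbf X_{G_j\cup G_j^*}^\top\mathbf X_{G_j\cup G_j^*})$ |
| $\beta$ | $\max_j\theta_{g_j}/\mu_j$ |
| $\gamma$ | $\frac{\underline\theta}{K(N\overline\lambda+\theta_1)(1+\beta)^2}\log\frac{P+1}{P+1-s}$ |
| $\alpha$ | $(1+\beta)(1-\gamma)-1$ |

## I. Introduction

When variables far outnumber samples, classification is usually preceded by feature extraction. CDR [1] extracts features by running ridge regressions on disjoint groups of variables. For $\mu>0$ and $\mathbf W\in\mathbb R^{P\times L}$, let

$$f_\mu(\mathbf W)=\|\mathbf Y-\mathbf X\mathbf W\|_F^2+\mu\|\mathbf W\|_F^2 .$$

A matrix is *supported on* $G$ if its rows outside $G$ vanish. The *ridge fit on* $G$ is the minimizer of $f_\mu$ among such matrices. It satisfies the normal equations

$$\mathbf X^\top(\mathbf Y-\mathbf X\mathbf W)=\mu\mathbf W\quad\text{in the rows indexed by }G. \tag{1}$$

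Write $\mathbf W_{G_j}$ for the ridge fit on $G_j$ with $\mu=\mu_j$. The CDR problem is

$$v^*=\min\Big\{\frac1N\sum_{j=1}^Kf_{\mu_j}(\mathbf W_{G_j}):\ G_1,\dots,G_K\text{ disjoint},\ |G_j|\le g_j\Big\}. \tag{2}$$

The CDR algorithm starts from empty clusters and visits those that are not yet full in turn. Each receives the unused variable that lowers its objective the most. After $s$ steps, $|G_j|=g_j$ for all $j$, and the objective value is denoted by $v^G$.

The main theorem on CDR [1, Theorem 2] states that if $P\ge N+s$, then this output and any optimal clustering satisfy

$$\sum_{j=1}^K\|\mathbf W_{G_j}-\mathbf W_{G_j^*}\|_F\le\frac{2K\sqrt{N\theta_{\max}v^*}}{N\underline\lambda+\sigma_{\min}}+\sqrt{\frac{\alpha KNv^*}{N\underline\lambda+\sigma_{\min}}}. \tag{3}$$

This paper aims at a simpler proof of (3), and makes two contributions.

(i) Inequality (3) is derived from (1) without any analysis of the algorithm.

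(ii) The same proof covers all clusterings with $|G_j|=g_j$ and gives the sharp coefficient $\sqrt{2K}$ in place of $2K$.

Section II reviews earlier work. Section III states the two ingredients, and Section IV states the theorem. Section V gives examples, and Section VI concludes. The complete proof occupies Appendices A–C.

## II. Research Background

Section II-A describes the existing proof, Section II-B credits the techniques used here, and Section II-C identifies the step that can be avoided.

### A. Guarantees for Sparse Ridge Regression

For $K=L=1$, problem (2) is sparse ridge regression. Bertsimas and Van Parys [2] treated it as a convex integer program. Xie and Deng [3] used that program to analyze greedy selection, and Shen *et al.* [1] extended their analysis to CDR. Recently, Yi and Li [4] obtained approximation ratios for algorithms that sparsify a relaxed solution.

The proof of (3) in [1] has three stages. The first eliminates the projection matrices from (2). The second proves $v^G\le(1+\alpha)v^*$, using the Sherman–Morrison formula, an average over unused variables, and induction on the greedy steps. The third converts this objective gap into a quadratic inequality for the distance.

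### B. Comparison of Restricted Least Squares Fits

Splitting an error into its parts on and off the fitted support is standard in sparse recovery. It appears in the analyses of CoSaMP [5] and gradient hard thresholding pursuit [6]. Bounding an energy norm error by an approximation term and a consistency term is the idea of Strang's second lemma for finite elements [7, Section 4.2]. Appendix A borrows both ideas, but invokes no result from these works.

### C. Research Gap Identification

The existing proof uses the normal equations only for the optimal fit, and controls the other fit through its objective value. This is why it needs the greedy analysis. Using the normal equations of both fits removes that need.

## III. Proposed Method

### A. Exchanging Variables in a Ridge Fit

The first ingredient compares fits on two arbitrary sets. The key observation is that, by (1), the coefficients lost in an exchange are themselves correlations with the residual. Entering and leaving variables can thus be controlled by the same residual.

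**Proposition 1.** *Let $\mathbf W$ and $\mathbf V$ be the ridge fits on $S$ and $T$ with the same $\mu$, where $|S|\ge|T|$. Let $\theta=\theta_{|S\setminus T|}$ and $0\le\sigma\le\sigma_{\min}(\mathbf X_{S\cup T}^\top\mathbf X_{S\cup T})$. Then*

$$(\mu+\sigma)\|\mathbf W-\mathbf V\|_F^2\le\Big(\frac\theta\mu+\frac\theta{\mu+\sigma}\Big)f_\mu(\mathbf V).$$

*Proof:* Given in Appendix A. ∎

### B. A Lower Bound on the Constant

To reach (3), the term $\theta/\mu$ must be replaced by $\theta/(\mu+\sigma)$. The second ingredient shows that $\alpha$ is large enough to cover the difference.

**Proposition 2.** *If $P>s$, then $\alpha\ge\beta^2/(1+\beta)$.*

*Proof:* Given in Appendix B. ∎

## IV. Performance Guarantee

**Theorem 1.** *Suppose that $P>s$. Let $G_1^*,\dots,G_K^*$ be optimal for (2), and let $G_1,\dots,G_K\subseteq[P]$ be any sets with $|G_j|=g_j$. Then*

$$\sum_{j=1}^K\|\mathbf W_{G_j}-\mathbf W_{G_j^*}\|_F\le\frac{\sqrt{2K}\sqrt{N\theta_{\max}v^*}}{N\underline\lambda+\sigma_{\min}}+\sqrt{\frac{\alpha KNv^*}{N\underline\lambda+\sigma_{\min}}}. \tag{4}$$

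*In particular, the output of the CDR algorithm satisfies (3).*

*Proof:* Given in Appendix C. ∎

Three remarks relate this statement to the text of [1].

(i) The pseudocode in [1] prints its stopping test as "$g_j<g$", where $g=\max_jg_j$. It is read here as skipping full clusters. The $s$-step argument in [1, Appendix B] also requires this reading.

(ii) The definition of $\gamma$ above is the one in the nomenclature and the proof of [1]. The statement of [1, Lemma 1] prints $\underline\lambda$ instead of $\overline\lambda$, which gives different constants $\gamma'$ and $\alpha'$. Since $\alpha'$ can be negative (Section V-B), this appears to be a misprint. Even so, (4) also holds with $\max\{\alpha',0\}$ in place of $\alpha$, as Appendix D shows.

(iii) The reformulation [1, Theorem 1] and the objective bound [1, Lemma 1] are not used. For completeness, Appendix D recovers them from (1).

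## V. Illustrative Examples

In both examples $N=L=1$, $\mathbf Y=1$, and every entry of $\mathbf X$ is $1$. Hence $\theta_g=g$ and $\underline\theta=P-s$.

### A. Sharpness of the Coefficient

Let $g_j=1$, $\lambda_j=\lambda$ and $P\ge2K$. Then $G_j=\{j\}$ is a greedy output and $G_j^*=\{K+j\}$ is optimal. Every fitted coefficient is $1/(1+\lambda)$, so the left side of (4) equals $\sqrt2K/(1+\lambda)$.

Here $v^*=K\lambda/(1+\lambda)$, $\theta_{\max}=1$, $\sigma_{\min}=0$ and $\beta=1/\lambda$. The first term on the right of (4) is therefore $\sqrt2K/\sqrt{\lambda(1+\lambda)}$. As $P\to\infty$, $\alpha$ tends to $\beta-\beta/(1+\beta)^2=O(\lambda^{-2})$, so the second term becomes $O(\lambda^{-3/2})$. Letting $\lambda\to\infty$ shows that $\sqrt{2K}$ cannot be lowered for any $K$.

### B. The Alternative Constant

Let $P=200$, $K=2$ and $(g_1,g_2)=(\lambda_1,\lambda_2)=(1,99)$. Then $\beta=1$ and $\gamma'=\frac{100}{16}\log\frac{201}{101}>1$, so $\alpha'<0$.

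## VI. Conclusion

The estimator guarantee for CDR follows from the normal equations and an elementary estimate of its constant. The only property of the algorithm that it requires is that every cluster is filled. Whether greedy selection admits a better bound under further assumptions on the data is left for future work.

## Appendix A
## Proof of Proposition 1

*Proof:* Put $f=f_\mu(\mathbf V)$, $\mathbf R=\mathbf Y-\mathbf X\mathbf V$ and $\mathbf H=\mathbf X^\top\mathbf X+\mu\mathbf I_P$, and use the inner product $\langle\mathbf A,\mathbf A'\rangle_H=\mathrm{Tr}(\mathbf A^\top\mathbf H\mathbf A')$. On matrices supported on $S\cup T$, we have $\|\cdot\|_H^2\ge(\mu+\sigma)\|\cdot\|_F^2$. Since $|T\setminus S|\le|S\setminus T|$, both $\mathbf X_{T\setminus S}$ and $\mathbf X_{S\setminus T}$ have spectral norm at most $\sqrt\theta$.

Write $\mathbf D=\mathbf W-\mathbf V=\mathbf Z-\mathbf B$, with $\mathbf Z$ supported on $S$ and $\mathbf B$ supported on $T\setminus S$. The rows of $\mathbf B$ in $T\setminus S$ are those of $\mathbf V$, and by (1) they equal $\mathbf X_{T\setminus S}^\top\mathbf R/\mu$. Hence

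$$\|\mathbf B\|_H^2=\|\mathbf X\mathbf B\|_F^2+\mu\|\mathbf B\|_F^2\le\theta\|\mathbf V\|_F^2+\frac\theta\mu\|\mathbf R\|_F^2=\frac{\theta f}\mu. \tag{5}$$

By (1) for $\mathbf W$, the matrix $\mathbf H\mathbf D$ agrees with $\mathbf X^\top\mathbf R-\mu\mathbf V$ in the rows indexed by $S$. These rows vanish on $S\cap T$, by (1) for $\mathbf V$, and equal $\mathbf X_{S\setminus T}^\top\mathbf R$ on $S\setminus T$. Since $\|\mathbf R\|_F^2\le f$,

$$\langle\mathbf Z,\mathbf D\rangle_H\le\sqrt{\theta f}\,\|\mathbf Z\|_F. \tag{6}$$

Therefore

$$\begin{aligned}
(\mu+\sigma)\|\mathbf D\|_F^2\le\|\mathbf D\|_H^2&=\|\mathbf B\|_H^2+2\langle\mathbf Z,\mathbf D\rangle_H-\|\mathbf Z\|_H^2\\
&\le\frac{\theta f}\mu+2\sqrt{\theta f}\,\|\mathbf Z\|_F-(\mu+\sigma)\|\mathbf Z\|_F^2\\
&\le\frac{\theta f}\mu+\frac{\theta f}{\mu+\sigma}.
\end{aligned}$$

The equality expands the square of $\mathbf B=\mathbf Z-\mathbf D$, the second line uses (5) and (6), and the last line completes the square. ∎

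## Appendix B
## Proof of Proposition 2

*Proof:* Order the columns so that the squared entries of the first row of $\mathbf X$ are $a_1\ge\dots\ge a_P$. The sum $\sum_{i\in G}a_i$ is a diagonal entry of $\mathbf X_G\mathbf X_G^\top$, so it lies between the extreme eigenvalues of that matrix. Taking $G=[P]\setminus[s]$ gives $\underline\theta\le(P-s)a_s$. Taking $G=[g_j]$ gives $g_ja_s\le\theta_{g_j}\le\beta N\overline\lambda$. Using $\log(1+x)\le x$, we obtain

$$\underline\theta\log\frac{P+1}{P+1-s}\le\frac{s\,\underline\theta}{P-s}\le sa_s\le K\beta N\overline\lambda. \tag{7}$$

Thus $(1+\beta)^2\gamma\le\beta$, and $\alpha=\beta-(1+\beta)\gamma\ge\beta^2/(1+\beta)$. ∎

## Appendix C
## Proof of Theorem 1

*Proof:* Put $\sigma=\sigma_{\min}$ and $m=N\underline\lambda+\sigma$. Fix $j$, and let $\theta=\theta_{|G_j\setminus G_j^*|}$. The diagonal entries of $\mathbf X^\top\mathbf X$ are at most $\theta_1$, so $\sigma\le\theta_1$. Thus $\theta$ and $\sigma$ are both at most $\theta_{g_j}\le\beta\mu_j$, and Proposition 2 gives

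$$\frac\theta{\mu_j}-\frac\theta{\mu_j+\sigma}=\frac\theta{\mu_j}\cdot\frac\sigma{\mu_j+\sigma}\le\beta\cdot\frac\beta{1+\beta}\le\alpha. \tag{8}$$

Apply Proposition 1 with $S=G_j$ and $T=G_j^*$. By (8), $\theta\le\theta_{\max}$ and $\mu_j+\sigma\ge m$,

$$\|\mathbf W_{G_j}-\mathbf W_{G_j^*}\|_F^2\le\Big(\frac{2\theta_{\max}}{m^2}+\frac\alpha m\Big)f_{\mu_j}(\mathbf W_{G_j^*}).$$

The values $f_{\mu_j}(\mathbf W_{G_j^*})$ sum to $Nv^*$, so the Cauchy–Schwarz inequality yields

$$\sum_{j=1}^K\|\mathbf W_{G_j}-\mathbf W_{G_j^*}\|_F\le\sqrt{\frac{2KN\theta_{\max}v^*}{m^2}+\frac{\alpha KNv^*}m}.$$

Now (4) follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$, and (3) follows from $\sqrt{2K}\le2K$. ∎

## Appendix D
## Supplements to Section IV

Nothing in this appendix is needed for Theorem 1.

*The alternative constant.* Appendix C needs only that the left side of (8) is at most $\alpha$. If $\sigma_{\min}=0$, that side is zero, so any nonnegative number can replace $\alpha$.

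If $\sigma_{\min}>0$, each $\mathbf X_{G_j}$ has independent columns, so $s\le KN$. Taking the trace of $\mathbf X_G\mathbf X_G^\top$ with $|G|=P-s$ gives $N\underline\theta\le(P-s)\theta_1$. Hence $s\underline\theta/(P-s)\le K\theta_1\le K\beta N\underline\lambda$. Using this bound in (7) gives $\alpha'\ge\beta^2/(1+\beta)$, so (8) holds with $\alpha'$.

*The reformulation.* Let $\mathbf W$ be the ridge fit on $G$, let $\mathbf R=\mathbf Y-\mathbf X\mathbf W$, and let $\mathbf A=\mu\mathbf I_N+\sum_{i\in G}\mathbf X_i\mathbf X_i^\top$. By (1),

$$\mathbf A\mathbf R=\mu\mathbf Y,\qquad f_\mu(\mathbf W)=\mathrm{Tr}(\mathbf Y^\top\mathbf R)=\mu\,\mathrm{Tr}(\mathbf Y^\top\mathbf A^{-1}\mathbf Y). \tag{9}$$

Substitution in (2) gives the integer program of [1, Theorem 1]. Its objective is convex, because $\mathbf A$ is affine in the indicator vector of $G$ and $\mathrm{Tr}(\mathbf Y^\top\mathbf A^{-1}\mathbf Y)=\max_{\mathbf Q}\mathrm{Tr}(2\mathbf Q^\top\mathbf Y-\mathbf Q^\top\mathbf A\mathbf Q)$.

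*The objective bound.* The following is the averaging argument of [1], [3], written with residuals. For $|G|\le g_j$ and $\mu=\mu_j$, we have $\mathbf A\preceq\mu(1+\beta)\mathbf I_N$. So (9) gives $\|\mathbf R\|_F\ge\|\mathbf Y\|_F/(1+\beta)$ and $Nv^*\ge K\|\mathbf Y\|_F^2/(1+\beta)$.

When $q>P-s$ variables are unused, one of them satisfies $\|\mathbf X_i^\top\mathbf R\|_F^2\ge\underline\theta\|\mathbf R\|_F^2/q$. Optimizing row $i$ alone lowers $f_\mu$ by

$$\frac{\|\mathbf X_i^\top\mathbf R\|_F^2}{\mu+\|\mathbf X_i\|_2^2}\ge\frac{\underline\theta\,\|\mathbf Y\|_F^2}{q(N\overline\lambda+\theta_1)(1+\beta)^2},$$

and the greedy step gains at least as much. Sum these gains, using $\sum_{q=P-s+1}^P1/q\ge\log\frac{P+1}{P+1-s}$. Since $\gamma\le1$ by Appendix B,

$$v^*\le v^G\le K(1-\gamma)\|\mathbf Y\|_F^2/N\le(1+\beta)(1-\gamma)v^*.$$
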